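# Exact equilibria for insider trading with a quadratic prosecution hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time Kyle model of Qiao and Xia, in which the insider can be prosecuted while he is still trading. For a finite population of noise traders, only necessary conditions for an exact equilibrium were known. We construct exact pure-strategy equilibria when the hazard rate is quadratic in the noise-standardized trading rate and the fundamental value takes finitely many values. (i) Suppose that the traded securities span the states, that the sanction is a trading ban and a fixed fine, and that the market maker conditions on the absence of prosecution. Then an equilibrium exists for every population size, horizon, prior, surveillance level and positive fine. The equilibria with bounded trading rates correspond one-to-one to the roots of a finite-dimensional equation, and their number is finite and odd for almost every prior. (ii) Without spanning, in particular for a single asset, and with smooth cumulative civil and criminal penalties added to the fine, an equilibrium exists if surveillance is sufficiently weak and the product of surveillance and fine is bounded away from zero. In the setting of (i), the equilibrium order flow is predictable, and a large cut in surveillance benefits the insider ex ante even if the fine is raised in proportion.

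## 1 Introduction

In the model of Kyle (1985), an informed trader hides his orders among those of noise traders, and a competitive market maker infers what she can from the total. Back (1992) solved the continuous-time model for general value distributions. Back (1993) introduced options, and Back, Cocquemas, Ekren, and Lioui (2021) treated several assets by optimal transport. Most constructions in this literature use the fact that the insider is *inconspicuous*, meaning that the total order flow is a Brownian motion for the market maker.

Legal penalties were first studied with one or two trading dates, for instance by Carré, Collin-Dufresne, and Gabriel (2022) and Kacperczyk and Pagnotta (2024). Ma, Xia, and Zhang (2025) proved existence for every number $N$ of noise traders in a one-period model with two asset values. In continuous time, Çetin (2023) solved a model in which an investigation takes place after trading has ended. Legal risk then acts as a quadratic trading cost, and the insider remains inconspicuous. Quadratic costs also underlie the Gaussian equilibria of Deng, He, Luo, and Nie (2027).

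Qiao and Xia (2026) made legal risk dynamic. In their model the insider's trading rate determines the hazard rate of a prosecution that ends his trading and discloses the asset value. They solve several cases of a limit $N\to\infty$ in which price impact disappears. For finite $N$ they derive necessary conditions and leave existence open. The closest general existence result, due to Qiao and Zhang (2025), has no prosecution time and requires a short horizon. The obstacle is that equilibrium is described by a forward-backward stochastic differential equation (FBSDE) whose forward volatility depends on the martingale integrand of the backward component.

We remove this obstacle for the quadratic hazard rate $\kappa|\theta|^2$. Call the fine plus the value of continued trading the insider's *stake*, since this is what he loses on prosecution. We take as state variable the market's log-likelihood of each type of insider, minus $1/(2\kappa)$ times the logarithm of that type's stake. The first-order condition then cancels the backward integrand from the volatility of the state. The information carried by the absence of prosecution cancels its square from the drift. As $\kappa\to0$ with a fixed expected fine, this change of variables reduces to the logarithmic transformation behind Çetin's solution.

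We obtain three results, all for a quadratic hazard rate and finitely many fundamental values.

First, Theorem 3.2 is a global existence theorem for markets whose securities span the states, such as a stock with sufficiently many calls. It assumes a fixed fine and a market maker who conditions on the absence of prosecution, and it has no smallness condition. It also classifies all equilibria with bounded trading rates, without assuming that they are Markovian. Options also span the states in the static game of Keller and Tseng (2026), which has no prosecution time.

Second, Theorem 3.3 drops spanning and allows smooth penalties on accumulated profit and on the trading record. It covers the single-asset market and the pricing rule of Qiao and Xia. It requires weak surveillance and a correspondingly large fine, but it requires neither a short horizon nor a small price impact.

Third, we show that surveillance and fines are not interchangeable. In the spanning market the insider is not inconspicuous: near the horizon, expected order flow leans against the skewness of the market's belief. Whenever prices reflect the absence of prosecution, he also earns strictly less in a bounded equilibrium than in the static model with the same expected fine.

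Several tools are borrowed. The weak formulation is that of Qiao and Zhang (2025), and the passage from a parabolic system to an FBSDE is due to Ma, Protter, and Yong (1994). Our system has the quadratic structure studied by Bensoussan and Frehse (2002) and Xing and Žitković (2018). We estimate it by the probabilistic method of Delarue (2003) and Jackson (2024), and include the argument for completeness. Theorem 3.3 starts from a weak-coupling contraction in the manner of Pardoux and Tang (1999).

Section 2 sets out the model and the change of variables. Section 3 states the existence theorems, Section 4 gives their regulatory consequences, and Section 5 concludes. Proofs are in Appendices A, B, and C.

## 2 Problem formulation

There are $d$ securities, traded on $[0,T]$. Their payoff vector $V$ takes distinct values $v_1,\dots,v_n\in\mathbb R^d$, $n\ge2$, with probabilities $\pi_i>0$. A risk-neutral insider knows $V$ and trades at rate $\theta$. He is of *type* $i$ if $V=v_i$. The $N$ noise traders together submit a Brownian order flow with a constant invertible volatility matrix $\sqrt N\sigma$. A market maker observes the total flow $Q$ and quotes a price vector $P$.

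### 2.1 Hazard rate and penalties

The prosecution time $\tau$ has hazard rate $\bar\kappa N^{-2\beta}|\sigma^{-1}\theta_t|^2$, where $\bar\kappa>0$ and $\beta\ge0$. We replace $(Q,\theta)$ by $(\sqrt N\sigma)^{-1}(Q,\theta)$ and $(V,P)$ by $\sqrt N\sigma^\top(V,P)$. This preserves profits and affine independence. The noise becomes a standard Brownian motion, and the hazard rate becomes

$$\lambda_t=\kappa|\theta_t|^2,\qquad \kappa:=\bar\kappa N^{1-2\beta}.$$

We use these units from now on, so $N$ is arbitrary and enters only through the data.

The insider's accumulated profit and trading record are

$$G_t=\int_0^t\theta_s\cdot(V-P_s)\,ds,\qquad A_t=\int_0^t\varpi(\theta_s)\,ds.$$

If $\tau\le T$, his trading stops, $V$ is disclosed, and he pays $\Pi_\tau$, where

$$\Pi_t=F+\psi(G_t,A_t),\qquad F>0.$$

Throughout, $\psi:\mathbb R\times\mathbb R_+\to\mathbb R_+$ has a bounded Lipschitz gradient and $\varpi:\mathbb R^d\to\mathbb R_+$ has a Lipschitz gradient.

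For example, take $\varpi=|\cdot|^2$ and $\psi(G,A)=(1+c)s(G)+bA$, where $b,c\ge0$ and $s\ge0$ is a smoothed positive part. This combines disgorgement, a civil multiplier and a criminal penalty. For $d=1$ it is a smoothed version, with a fixed fine, of the case $\eta=\alpha=2$, $p=1$ of Qiao and Xia (2026).

We write

$$k:=2\kappa F,$$

so that the expected fine accrues at rate $\frac k2|\theta_t|^2$.

### 2.2 Payoffs and equilibrium

Let $Q=B$ be a $d$-dimensional Brownian motion under a reference measure $\mathbb P$, with augmented filtration $(\mathcal F_t)$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. The admissible set $\mathcal A$ consists of the progressively measurable $\theta$ with $\mathbb E\exp(\frac12\int_0^T|\theta_t|^2dt)<\infty$. For $\theta\in\mathcal A$, put

$$X^\theta_t=\exp\Big(\int_0^t\theta_s\cdot dB_s-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad \Lambda^\theta_t=\kappa\int_0^t|\theta_s|^2ds,\qquad \Gamma^\theta_t=X^\theta_te^{-\Lambda^\theta_t}.$$

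Under $\mathbb P^\theta:=X_T^\theta\mathbb P$ the order flow has drift $\theta$. The time $\tau$ is the first time that $\Lambda^\theta$ exceeds an independent unit exponential variable.

A pricing rule is a progressively measurable process $P$ with values in the convex hull of the $v_i$. It gives the price before prosecution. The expectation of $G_{\tau\wedge T}-\Pi_\tau\mathbf 1_{\{\tau\le T\}}$ for type $i$ is

$$J_i(P;\theta)=\mathbb E\int_0^T\Gamma^\theta_t\big[\theta_t\cdot(v_i-P_t)-\kappa|\theta_t|^2\Pi_t\big]dt. \tag{2.1}$$

The bracket is bounded above, so $J_i\in[-\infty,\infty)$.

Given strategies $\theta^1,\dots,\theta^n$ of the $n$ types, the rational price is

$$P_t=\frac{\sum_iv_ie^{\ell^i_t}}{\sum_ie^{\ell^i_t}},\qquad \ell^i_t:=\log\big(\pi_iX^{\theta^i}_t\big)-\chi\Lambda^{\theta^i}_t,\qquad\chi\in\{0,1\}. \tag{2.2}$$

For $\chi=1$ this is $\mathbb E[V\mid\mathcal F_t,\tau>t]$ under the physical law, which is the Bayesian price when prosecution is public. For $\chi=0$ the market maker conditions on order flow alone, as in Qiao and Xia (2026).

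**Definition 2.1.** An *equilibrium* is a family $(\theta^1,\dots,\theta^n,P)$ such that each $\theta^i$ maximizes $J_i(P;\cdot)$ over $\mathcal A$ and (2.2) holds. It is *bounded* if every $\theta^i$ is bounded. Processes that agree $dt\otimes d\mathbb P$-a.e. are identified.

Deviations from a bounded equilibrium need not be bounded.

### 2.3 A change of variables

In this subsection $\psi=0$ and $\chi=1$. Let $Y^i_t$ be the continuation value of type $i$, so that his stake is $F+Y^i_t$. We use the variables

$$\Phi^i=\frac1{2\kappa}\log\frac{F+Y^i}{F},\qquad R^i=(\ell^i-\Phi^i)-(\ell^n-\Phi^n),\quad i<n. \tag{2.3}$$

To write their dynamics, let $y\in\mathbb R^{n-1}$ with the convention $y_n=0$, and let $\varphi\in\mathbb R^n$ and $\zeta\in(\mathbb R^d)^n$. Define

$$p_i=\frac{e^{y_i+\varphi_i}}{\sum_je^{y_j+\varphi_j}},\qquad \mathsf P=\sum_ip_iv_i,\qquad a_i=\frac{e^{-2\kappa\varphi_i}}{k}(v_i-\mathsf P).$$

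Let $\Sigma(y,\varphi)$ be the $(n-1)\times d$ matrix with rows $(a_i-a_n)^\top$, and set

$$\mu_i=\kappa\,a_n\cdot(a_n+2\zeta_n)-\kappa\,a_i\cdot(a_i+2\zeta_i),\qquad H_i=\tfrac12|a_i+\zeta_i|^2+\kappa|\zeta_i|^2 .$$

**Proposition 2.2.** *Let $\psi=0$ and $\chi=1$. Bounded equilibria correspond one-to-one to the solutions, with $\Phi$ and $\zeta$ bounded, of*

$$\begin{aligned}
dR_t&=\mu(R_t,\Phi_t,\zeta_t)\,dt+\Sigma(R_t,\Phi_t)\,dB_t, & R^i_0+\Phi^i_0-\Phi^n_0&=\log(\pi_i/\pi_n),\\
d\Phi^i_t&=-H_i(R_t,\Phi_t,\zeta_t)\,dt+\zeta^i_t\cdot dB_t, & \Phi_T&=0.
\end{aligned}\tag{2.4}$$

*The correspondence is given by (2.3), $P=\mathsf P(R,\Phi)$ and $\theta^i=a_i(R,\Phi)+\zeta^i$.*

In (2.4), $\Sigma$ does not depend on $\zeta$, and $\mu$ is affine in $\zeta$. These are the two cancellations described in Section 1. In exchange, the initial condition involves the unknown $\Phi_0$, which is only a finite-dimensional difficulty.

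## 3 Equilibrium existence and characterization

**Assumption 3.1.** The vectors $v_1,\dots,v_n$ are affinely independent, $\psi=0$, and $\chi=1$.

Affine independence says that cash and the $d$ securities span the states. It holds for a single asset with two values. It also holds for a stock with any values $s_1<\dots<s_n$ if calls struck at $s_2,\dots,s_{n-1}$ are traded. The noise volume in the calls may be arbitrarily small.

Consider the following system for $\varphi:[0,T]\times\mathbb R^{n-1}\to\mathbb R^n$, in which $\zeta_i=\Sigma^\top\nabla\varphi_i$:

$$\partial_t\varphi_i+\tfrac12\operatorname{tr}\big(\Sigma\Sigma^\top D^2\varphi_i\big)+\mu\cdot\nabla\varphi_i+H_i=0,\qquad\varphi_i(T,\cdot)=0. \tag{3.1}$$

It does not involve the prior.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $T,\kappa,F>0$ be arbitrary.*

*(i) System (3.1) has a classical solution with $\varphi$, $\partial_t\varphi$, $\nabla\varphi$ and $D^2\varphi$ bounded and Hölder continuous.*

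*(ii) Bounded equilibria correspond one-to-one to the roots $y\in\mathbb R^{n-1}$ of*

$$y_i+\varphi_i(0,y)-\varphi_n(0,y)=\log(\pi_i/\pi_n),\qquad i<n. \tag{3.2}$$

*For a root $y$, the state $R$ is the strong solution of the forward equation in (2.4) with $R_0=y$, $\Phi_t=\varphi(t,R_t)$ and $\zeta^i_t=\Sigma^\top\nabla\varphi_i(t,R_t)$. Type $i$ earns $F(e^{2\kappa\varphi_i(0,y)}-1)$.*

*(iii) A bounded equilibrium exists for every prior. For Lebesgue-almost every prior, the number of bounded equilibria is finite and odd.*

Every bounded equilibrium is therefore Markovian in $R$, and two such equilibria with the same payoffs coincide. The proof does not require the market's belief to determine $R$. An argument that used the belief as the state variable would need this at every date.

The second theorem imposes no relation between $n$ and $d$ and allows path-dependent penalties.

**Theorem 3.3.** *Let $v_1,\dots,v_n$ be arbitrary, let $\psi$ and $\varpi$ be as in Section 2.1, and let $\chi\in\{0,1\}$. For every $k_0>0$ there is $\kappa_*>0$, depending only on $k_0,T,v_1,\dots,v_n,\psi,\varpi$, such that a bounded equilibrium exists for every prior whenever*

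$$\kappa\le\kappa_*\qquad\text{and}\qquad 2\kappa F\ge k_0 .$$

The constant $k_0$ can be as small as desired, so the theorem is not confined to a heavily deterred insider. With cumulative penalties, a deviation changes the insider's own record, and first-order conditions alone do not establish optimality. The proof includes a comparison with every admissible deviation.

**Remark 3.4.** Neither theorem contains the other, and neither asserts uniqueness. Both use $F>0$ and the quadratic hazard rate. The threshold $\kappa_*$ depends on the smoothness of $\psi$, so the unsmoothed penalty $(1+c)G^+$ is not covered.

## 4 Surveillance, fines and regulatory impact

In the static model of Çetin (2023), the probability and the size of the penalty affect strategies only through one cost parameter, which corresponds to $k$. We now isolate the effect of $\kappa$ at fixed $k$. In this section and in Appendix C, expectations involving $V$ or $\tau$ are taken under the physical law. Write

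$$\widehat\theta_t=\mathbb E[\theta_t\mid\mathcal F_t,\ \tau>t]$$

for the order flow that the market maker expects.

**Proposition 4.1.** *Under Assumption 3.1, every bounded equilibrium satisfies*

$$\widehat\theta_t=-\frac{\kappa\,(T-t)}{k^3}\,\mathbb E\big[\,|V-P_t|^2(V-P_t)\,\big|\,\mathcal F_t,\ \tau>t\big]+O\big((T-t)^2\big),$$

*with a deterministic constant in the error term. For every $t<T$ sufficiently close to $T$, we have $\widehat\theta_t\ne0$ with positive probability.*

A type who faces a large mispricing has more to lose from a ban, so he trades less per unit of mispricing. The long tail of the market's belief is thus underrepresented in the order flow. For one asset with two values, the leading term is positive exactly when the price is above their midpoint. In particular, these equilibria cannot be found by postulating an inconspicuous insider.

To compare payoffs, define

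$$\Psi_y(x)=\log\sum_j\pi_je^{y_j+v_j\cdot x/k},\qquad \mathcal V(k)=k\min_{y\in\mathbb R^n}\Big\{\mathbb E^{\mathbb P}\Psi_y(B_T)-\sum_j\pi_jy_j\Big\}.$$

For $d=1$, the first-order conditions of this problem are Çetin's fixed-point equations, and $\mathcal V(k)$ is the insider's ex ante payoff in his equilibrium.

**Proposition 4.2.** *Let $\chi=1$, with $v_1,\dots,v_n$ arbitrary and $\psi,\varpi$ as in Section 2.1. Fix $k$. There is a constant $C$, independent of $\kappa$, such that every bounded equilibrium with $F=k/(2\kappa)$ satisfies*

$$\mathcal V(k)-C\kappa\ \le\ \sum_i\pi_iJ_i(P;\theta^i)\ <\ \mathcal V(k).$$

Start from any such equilibrium, lower $\kappa$ far enough, and raise $F$ in proportion. Bounded equilibria exist in the new regime by Theorem 3.3, and each gives the insider a strictly higher ex ante payoff. Qiao and Xia (2026) argued from their limiting equilibria that penalties cannot replace diligence. Proposition 4.2 establishes a form of this conclusion at finite $N$, with price impact.

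## 5 Conclusions

With a quadratic hazard rate, the market's likelihoods and the insider's stakes combine into a state whose volatility does not involve the backward integrand. For finitely many states, a fixed fine and prices that reflect the absence of prosecution, this yields exact equilibria at all parameter values when the securities span. Under weak surveillance and a correspondingly large fine, a related construction handles a single asset and smooth cumulative penalties.

We have not proved existence under arbitrary surveillance for one asset with three or more values, or for cumulative penalties. In both cases the state process is degenerate, and the interior estimates used for Theorem 3.2 are unavailable. We also do not know whether (3.2) can have several roots.

## Appendix A. Proofs in Section 2

We first record a verification identity. Let $S$ be a bounded process with $dS=\mathfrak s\,dt+Z\cdot dB$, $\mathbb E\int_0^T|Z|^2dt<\infty$ and $S_T=0$. For $\theta'\in\mathcal A$, let $f'$ be the bracket in (2.1), let $\Gamma'=\Gamma^{\theta'}$, and let $T_m=T\wedge\inf\{t:\int_0^t|\theta'|^2ds\ge m\}$. Itô's formula gives

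$$\mathbb E\Big[\Gamma'_{T_m}S_{T_m}+\int_0^{T_m}\Gamma'f'dt\Big]-S_0=\mathbb E\int_0^{T_m}\Gamma'\big(\mathfrak s+\theta'\cdot Z-\kappa|\theta'|^2S+f'\big)dt. \tag{A.1}$$

As $m\to\infty$, the left side tends to $J_i(P;\theta')-S_0$. Indeed, $T_m=T$ eventually, $\Gamma'$ is dominated by the martingale $X^{\theta'}$, and $f'$ is bounded above.

**Proof of Proposition 2.2.** Fix $P$, a type $i$ and a bounded $\theta$. Its continuation value $Y_t=\mathbb E_t\int_t^T(\Gamma^\theta_s/\Gamma^\theta_t)f_s\,ds$ is bounded and solves

$$dY=-h_t(\theta_t)\,dt+Z\cdot dB,\qquad h_t(x):=x\cdot(v_i-P_t+Z_t)-\kappa|x|^2(F+Y_t),$$

with $Z$ square integrable. For $S=Y$, the bracket on the right of (A.1) is $h_t(\theta'_t)-h_t(\theta_t)$. Hence $\theta$ is optimal in $\mathcal A$ if $\theta_t$ maximizes $h_t$ a.e.

Conversely, let $\theta$ be optimal and let $x\in\mathbb Q^d$. Take $\theta'=x$ on $\{h_t(x)>h_t(\theta_t)\}$ and $\theta'=\theta$ elsewhere. By (A.1) this set is null. So $\theta_t$ maximizes $h_t$ a.e.

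In that case $h_t(\theta_t)\ge h_t(0)=0$, so $Y\ge0$. With $U=F+Y$ we obtain

$$2\kappa U\theta=v_i-P+Z,\qquad dU=-\kappa U|\theta|^2dt+Z\cdot dB. \tag{A.2}$$

In particular $Z$ is bounded. Put $\zeta=Z/(2\kappa U)$ and $a=(v_i-P)/(2\kappa U)$, so that $\theta=a+\zeta$. Then

$$d\Phi^i=\zeta\cdot dB-\big(\tfrac12|\theta|^2+\kappa|\zeta|^2\big)dt,\qquad d\ell^i=\theta\cdot dB-\big(\tfrac12+\kappa\big)|\theta|^2dt,$$

and therefore

$$d(\ell^i-\Phi^i)=a\cdot dB-\kappa\,a\cdot(a+2\zeta)\,dt. \tag{A.3}$$

In an equilibrium, (2.2) reads $P=\mathsf P(R,\Phi)$. Hence $a=a_i(R,\Phi)$, and (2.4) follows.

Now take a solution of (2.4) with $\Phi,\zeta$ bounded. Define $P$ and $\theta^i$ as in the statement, and put $U^i=Fe^{2\kappa\Phi^i}$ and $Z^i=2\kappa U^i\zeta^i$. Itô's formula gives (A.2). So $U^i-F$ is the continuation value of $\theta^i$, and $\theta^i$ is optimal. By (A.3), the process $(\ell^i-\Phi^i)-(\ell^n-\Phi^n)$ has the same differential and initial value as $R^i$. Hence (2.2) holds. The two constructions are inverse to each other. ∎

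## Appendix B. Proofs in Section 3

We use the following classical results. Let $\|\cdot\|_\alpha$ be the parabolic Hölder norm, including the supremum norm, and let $C_r=[t_0,t_0+r^2]\times\bar B_r(y_0)$. Facts (F1)–(F3) concern bounded solutions of

$$\partial_tu+\operatorname{tr}(\mathsf AD^2u)+b\cdot\nabla u+f=0,\qquad u(T,\cdot)=0,$$

where the coefficients are bounded and $\mathsf A$ is uniformly elliptic. We extend $u$ and $f$ by zero, and $\mathsf A$ constantly, to $t>T$.

- **(F1)** If the data are $\alpha$-Hölder, there is a unique bounded classical solution, and its $C^{2+\alpha}$ norm is controlled by the data. The analogous statement holds at higher orders (Ladyzhenskaya, Solonnikov, and Ural'ceva 1968, Theorem IV.5.1).
- **(F2)** We have $\|u\|_\alpha\le C$ for some $\alpha\in(0,1)$ and $C$ depending only on the dimension, $T$, the ellipticity and the bounds on the data (Krylov and Safonov 1980).
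- **(F3)** If $\|\mathsf A\|_\alpha$ is also controlled, then so is $\|\nabla u\|_\alpha$. Moreover, for $r\le1$,
$$|\nabla u(t_0,y_0)|\le C\Big(r^{-1}\operatorname{osc}_{C_r}u+r\sup_{C_r}\big|\partial_tu+\operatorname{tr}(\mathsf AD^2u)\big|\Big),$$
where $C$ depends only on the dimension, the ellipticity, $\alpha$ and $\|\mathsf A\|_\alpha$. This follows from the interior $W^{2,1}_p$ estimate and Sobolev embedding (Ladyzhenskaya, Solonnikov, and Ural'ceva 1968, Sections IV.10 and II.3).
- **(F4)** Start a driftless diffusion with a bounded, uniformly elliptic matrix in $C_r$. Let $E$ be a closed subset of $D_r=[t_0+2r^2,t_0+3r^2]\times\bar B_r(y_0)$ with at least half its measure. The space-time path hits $E$ before leaving $C_{2r}$ with probability at least $c>0$, where $c$ depends only on the dimension and the ellipticity bounds (Krylov and Safonov 1979).
- **(F5)** Suppose $\mathbb E_\rho\int_\rho^T|\xi|^2dt\le K$ for all stopping times $\rho$. Then the stochastic exponential of $\int\xi\cdot dB$ has a $p$-th moment at most $C$, where $p>1$ and $C$ depend only on $K$ (Kazamaki 1994, Theorem 3.1).

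**Proof of Theorem 3.2.** Put $\bar a=\max_{i,j}|v_i-v_j|/k$ and $\bar\varphi=\bar a^2T/2$. Note that $|a_i|\le\bar a$ when $\varphi_i\ge0$.

*Step 1: ellipticity.* Let $\xi\in\mathbb R^{n-1}$, and put $\xi_n=-\sum_{i<n}\xi_i$, $c_i=\xi_ie^{-2\kappa\varphi_i}/k$ and $\bar c=\sum_{i\le n}c_i$. Then

$$\Sigma^\top\xi=\sum_{i\le n}c_i(v_i-\mathsf P)=\sum_{i\le n}(c_i-\bar c\,p_i)\,v_i .$$

The last coefficients sum to zero. If $\Sigma^\top\xi=0$, affine independence gives $c_i=\bar c\,p_i$ for all $i$. The numbers $\xi_1,\dots,\xi_n$ are then all nonnegative or all nonpositive. Since they sum to zero, they vanish.

This argument holds for every $p$ in the closed simplex. By compactness, $\mathsf A:=\frac12\Sigma\Sigma^\top$ is uniformly elliptic on $\mathbb R^{n-1}\times[0,\bar\varphi]^n$.

*Step 2: a truncated system.* Fix $M\ge1$. In the $a_i$, and hence in $\Sigma$, replace $\varphi$ by its projection onto $[0,\bar\varphi]^n$. Put $\hat\zeta_i=\zeta_i\min\{1,M/|\nabla\varphi_i|\}$. Replace $\mu$ and $H_i$ by

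$$\hat\mu=\mu(y,\varphi,\hat\zeta),\qquad\hat H_i=\tfrac12|a_i|^2+\zeta_i\cdot\big(a_i+(\tfrac12+\kappa)\hat\zeta_i\big).$$

The system becomes

$$\partial_t\varphi_i+\operatorname{tr}(\mathsf AD^2\varphi_i)+b_i\cdot\nabla\varphi_i+\tfrac12|a_i|^2=0,\qquad\varphi_i(T,\cdot)=0. \tag{B.1}$$

Here $\mathsf A$ and $a_i$ are bounded Lipschitz functions of $(y,\varphi)$, and $b_i$ is a bounded Lipschitz function of $(y,\varphi,\nabla\varphi)$.

Freeze these coefficients at a function $w$ and solve the resulting linear equations. By (F2), the solution satisfies $\|\varphi\|_\alpha\le K_1$, with $\alpha$ and $K_1$ independent of $w$. If $\|w\|_\alpha\le K_1$, then (F3) gives $\|\nabla\varphi\|_\alpha\le K_2$, with $K_2$ independent of $w$.

So $w\mapsto\varphi$ preserves the convex set $\{\|w\|_\alpha\le K_1,\ \|\nabla w\|_\alpha\le K_2\}$. This set is compact for locally uniform convergence of $(w,\nabla w)$. The map is continuous by the estimate and the uniqueness in (F1). The Schauder–Tychonoff theorem gives a $C^{2+\alpha}$ solution of (B.1). By the maximum principle,

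$$0\le\varphi_i(t,y)\le\bar a^2(T-t)/2, \tag{B.2}$$

so the projection is inactive. In Steps 3 and 4, all constants are independent of $M$.

*Step 3: a Hölder estimate.* From any starting point solve $dR=\hat\mu\,ds+\Sigma\,dB$, with coefficients evaluated along $\varphi$. Put $\Phi^i_s=\varphi_i(s,R_s)$. Then $d\Phi^i=\zeta_i\cdot dB-\hat H_i\,ds$, and $|\hat H_i|\le K(1+|\zeta_i|^2)$ with $K=\bar a^2+1+\kappa$.

For $q=2K+2$, the drift of $e^{\pm q\Phi^i}$ is at least $qe^{\pm q\Phi^i}(|\zeta_i|^2-K)$. Together with (B.2), this shows that

$$e^{\pm q\Phi^i_s}+Cs\ \text{ are submartingales},\qquad \mathbb E_\rho\int_\rho^T|\zeta_i|^2ds\le C \tag{B.3}$$

for all stopping times $\rho$.

Write $\hat\mu=\Sigma\xi$ with $\xi=\Sigma^\top(\Sigma\Sigma^\top)^{-1}\hat\mu$. Since $\mu$ is affine in $\zeta$, we have $|\xi|\le C(1+\sum_j|\zeta_j|)$. Let $\mathbb Q$ be the Girsanov measure with kernel $-\xi$, under which $R$ has no drift. By (B.3), (F5) and Hölder's inequality, $\mathbb Q(\cdot)\le C\,\mathbb P(\cdot)^{1-1/p}$. So (F4) also holds for $R$ under $\mathbb P$, with a smaller constant $c$.

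Suppose $t_0+4r^2\le T$. Let $m_+$ and $m_-$ be the maximum and minimum of $\varphi_i$ on $C_{2r}$, and let $m_0$ be their average. One of the sets $\{\varphi_i\le m_0\}$ and $\{\varphi_i\ge m_0\}$ fills at least half of $D_r$.

In the first case, start from $(t,y)\in C_r$ and stop on hitting that part of $D_r$ or on leaving $C_{2r}$. By (B.3),

$$e^{q\varphi_i(t,y)}\le e^{qm_+}-c\big(e^{qm_+}-e^{qm_0}\big)+Cr^2 .$$

Since $\varphi_i$ is bounded, it follows that $\varphi_i\le m_+-c'(m_+-m_-)+Cr^2$ on $C_r$, with $c'\in(0,1)$. In the second case, the same argument with $e^{-q\Phi^i}$ gives $\varphi_i\ge m_-+c'(m_+-m_-)-Cr^2$. In both cases,

$$\operatorname{osc}_{C_r}\varphi_i\le(1-c')\operatorname{osc}_{C_{2r}}\varphi_i+Cr^2 .$$

If $t_0+4r^2>T$, this inequality follows from (B.2). Iterating it gives $\|\varphi\|_{\alpha_0}\le C$ for some $\alpha_0\in(0,1)$ independent of $M$.

*Step 4: a gradient estimate.* Let $S=\max_i\sup|\nabla\varphi_i|<\infty$. By Step 3, $\|\mathsf A\|_{\alpha_0}\le C$. Also $|\partial_t\varphi_i+\operatorname{tr}(\mathsf AD^2\varphi_i)|\le C(1+S^2)$. Hence (F3) gives, with $C\ge1$,

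$$S\le C\big(r^{\alpha_0-1}+r(1+S^2)\big),\qquad 0<r\le1 .$$

If $S\ge1$, take $r=1/(4CS)$ to get $S/2\le C(4CS)^{1-\alpha_0}$. So $S$ is bounded independently of $M$. For large $M$ the truncation is inactive, and (B.1) is (3.1). This proves (i).

*Step 5: classification.* Let $y$ solve (3.2). The forward equation described in (ii) has bounded Lipschitz coefficients, and Itô's formula produces a solution of (2.4).

Conversely, let $(R,\Phi,\zeta)$ solve (2.4) with $\Phi,\zeta$ bounded. Put

$$\tilde\Phi^i=\Phi^i-\varphi_i(t,R),\qquad\tilde\zeta^i=\zeta^i-\Sigma(R,\Phi)^\top\nabla\varphi_i(t,R).$$

The functions $\Sigma,\mu,H$ are Lipschitz in $(\varphi,\zeta)$ on bounded sets, uniformly in $y$. By Itô's formula, (3.1) and the bounds in (i), the process $\tilde\Phi$ has integrand $\tilde\zeta$ and a drift bounded by $C(|\tilde\Phi|+|\tilde\zeta|)$. Since $\tilde\Phi_T=0$,

$$\mathbb E|\tilde\Phi_t|^2+\tfrac12\mathbb E\int_t^T|\tilde\zeta|^2ds\le C\int_t^T\mathbb E|\tilde\Phi_s|^2ds .$$

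By Gronwall's lemma, $\tilde\Phi$ and $\tilde\zeta$ vanish. So $R_0$ solves (3.2) and determines the solution. Proposition 2.2 now gives (ii).

The left side of (3.2) is a $C^1$ map that differs from the identity by a bounded function. It is therefore proper and has Brouwer degree one. In particular it is onto, and each regular value has a finite, odd number of preimages. Sard's theorem gives (iii). ∎

**Proof of Theorem 3.3.** Divide payoffs by $k$, put $\iota=1/k\le1/k_0$, and write $\psi$ for $\iota\psi$. We omit the type index when only one type is involved. With $\delta=v_i-P$ and $z=(G,A)$, the payoff rate and the record satisfy

$$f=\iota\,\theta\cdot\delta-\tfrac12|\theta|^2-\kappa|\theta|^2\psi(z),\qquad\dot z=g(\theta,\delta):=(\theta\cdot\delta,\varpi(\theta)).$$

Constants $C$ depend only on the data listed in the theorem. Constants $C_M$ may also depend on a truncation level $M\ge1$, which is chosen in Step 3. Given $M$, we take $\kappa\le1$ so small that each of the finitely many products $\kappa C_M$ below is at most $1/4$. We use the maximum norm on $\mathbb R^n$, and $\Delta$ denotes a difference.

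*Step 1: a truncated fixed-point problem.* Fix $t$ and an initial state $x=(y,z^1_t,\dots,z^n_t)$. Here $y\in\mathbb R^n$, $z^i_t\in\mathbb R\times\mathbb R_+$ and $|z^i_t|\le g_Mt$, where $g_M$ bounds $|g|$ for $|\theta|\le M$. Consider inputs $(\theta^1,\dots,\theta^n,P)$ on $[t,T]$, with $|\theta^i|\le M$ and $P$ a pricing rule. They form a complete metric space under the norm $\|\cdot\|=(\mathbb E(\int_t^T|\cdot|^2ds)^2)^{1/4}$.

Given an input, define the record $z$ of each type, and set

$$(\bar Y_s,W_s)=\mathbb E^\theta_s\int_s^Te^{-\kappa\int_s^r|\theta|^2}\big(f_r,\,-|\theta_r|^2\nabla\psi(z_r)\big)dr .$$

Thus $\bar Y$ is the continuation value and $\kappa W$ is its gradient with respect to the record. Put

$$\begin{aligned}
\nu&=W_1\delta+W_2\nabla\varpi(\theta)-2\big(\bar Y+\psi(z)\big)\theta,\\
b&=-\theta\cdot\nu-|\theta|^2\big(\chi+\bar Y+\psi(z)\big),\\
c&=-\tfrac\kappa2|\nu|^2-|\theta|^2\big(\bar Y+\psi(z)\big).
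\end{aligned}$$

All these processes are bounded by $C_M$.

Let $h_M(\vartheta)=\max_{|a|\le M}(a\cdot\vartheta-\frac12|a|^2)$. The maximizer is the projection $\operatorname{pr}_M\vartheta$ onto the ball of radius $M$. Let $\mathsf m(y)=\sum_jv_je^{y_j}/\sum_je^{y_j}$, which is Lipschitz. Define $R$, and then solve the Lipschitz BSDE for $(Y,Z)$:

$$\begin{aligned}
dR^i&=(\iota v_i+\kappa\nu^i)\cdot dB+\kappa b^i\,ds, & R_t&=y,\\
dY^i&=-\big(h_M(\vartheta^i)+\kappa c^i\big)ds+Z^i\cdot dB, & Y_T&=0,
\end{aligned}\tag{B.4}$$

where $\vartheta^i=\iota(v_i-\mathsf m(R+Y))+Z^i$. The output consists of the strategies $\operatorname{pr}_M(\vartheta^i+\kappa\nu^i)$ and the price $\mathsf m(R+Y)$.

For two inputs and initial states, put $\varepsilon=|\Delta x|+\|\Delta\theta\|+\|\Delta P\|$. Each of $\bar Y_s$ and $W_s$ has the form $\mathbb E^\theta_s\Xi$, with

$$|\Xi|\le C_M,\qquad|\Delta\Xi|\le C_M\Big(|\Delta x|+\int_t^T(|\Delta\theta|+|\Delta P|)\,dr\Big).$$

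Pinsker's inequality gives $|\mathbb E^\theta_s\Xi-\mathbb E^{\theta'}_s\Xi|\le C_M(\mathbb E^\theta_s\int_s^T|\Delta\theta|^2dr)^{1/2}$. The Cauchy–Schwarz inequality gives $\mathbb E^\theta_s|\cdot|\le C_M(\mathbb E_s|\cdot|^2)^{1/2}$. Hence $\Delta\bar Y,\Delta W,\Delta\nu,\Delta b,\Delta c$ all have norm at most $C_M\varepsilon$. By the Burkholder–Davis–Gundy inequality and the $L^4$ stability estimate for Lipschitz BSDEs (Zhang 2017, Chapter 4),

$$\big\|\sup_s|\Delta R_s-\Delta y|\big\|_{L^4}\le\kappa C_M\varepsilon,\qquad\big\|\sup_s|\Delta Y_s|\big\|_{L^4}+\|\Delta Z\|\le C_M|\Delta y|+\kappa C_M\varepsilon. \tag{B.5}$$

For fixed $x$, the map from input to output is therefore a contraction. Between fixed points with different initial states, $\varepsilon\le C_M|\Delta x|$.

The same estimates hold for $\mathcal F_t$-measurable $x\in L^4$. For deterministic $x$, the fixed point depends only on the increments of $B$ after $t$, so $u(t,x):=Y_t$ and $w(t,x):=W_t$ are deterministic. The restriction of a fixed point to $[s,T]$ is the fixed point with initial state $(R_s,z_s)$. Approximating that state by simple random variables gives

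$$Y_s=u(s,R_s,z_s),\qquad W_s=w(s,R_s,z_s). \tag{B.6}$$

The function $w(t,\cdot)$ is $C_M$-Lipschitz. By (B.5), $u(t,\cdot)$ is $\kappa C_M$-Lipschitz in $z$, and its best Lipschitz constant $L(t)$ in $y$, uniformly over $z$, is at most $C_M$.

*Step 2: $L$ is bounded independently of $M$.* Fix a type and put $a=\operatorname{pr}_M\vartheta$. For $t\le t'\le T$,

$$Y_t=\mathbb E^a\Big[Y_{t'}+\int_t^{t'}\big(\iota\,a\cdot\delta-\tfrac12|a|^2+\kappa c\big)ds\Big]. \tag{B.7}$$

Since $h_M\ge0$, (B.4) gives $Y\ge-\kappa C_M\ge-1$. Take $t'=T$ in (B.7) and use $\iota\,a\cdot\delta\le\frac14|a|^2+C$. This gives

$$|u|\le C,\qquad\mathbb E^a\int_t^T|a|^2ds\le C. \tag{B.8}$$

Now take a second fixed point, with the same initial records and a different $y$. By the definition of $h_M$, it satisfies (B.7) with "$\ge$" for the *same* process $a$. By (B.5) and (B.6),

$$|\Delta R_s|\le|\Delta y|+\mathcal E,\qquad|\Delta Y_s|\le L(s)|\Delta y|+\mathcal E,\qquad\|\mathcal E\|_{L^4}\le\kappa C_M|\Delta y| .$$

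Also $|\Delta P|\le C(|\Delta R|+|\Delta Y|)$. Subtract the two versions of (B.7), and use $\mathbb E^a\int_t^{t'}|a|\,ds\le C\sqrt{t'-t}$, which follows from (B.8). Then exchange the two fixed points and maximize over types. We obtain

$$L(t)\le L(t')+C\sqrt{t'-t}\,\Big(1+\sup_{[t,t']}L\Big)+\kappa C_M .$$

Choose $h$ with $C\sqrt h=1/2$, and let $L_j$ be the supremum of $L$ over $[(T-jh)^+,T]$. Then $L_0=0$ and $L_{j+1}\le2L_j+3$. Since $h$ does not depend on $M$, we conclude that $L\le C$.

*Step 3: removing the truncation.* The volatility of $R$ is bounded by $C$, and the drifts of $R$ and $z$ are bounded by $C_M$. By (B.6) and Step 2,

$$\operatorname{Var}(Y^i_{s+h}\mid\mathcal F_s)\le\mathbb E_s\big|u_i(s+h,R_{s+h},z_{s+h})-u_i(s+h,R_s,z_s)\big|^2\le(C\sqrt h+C_Mh)^2 .$$

The drift of $Y^i$ over $[s,s+h]$ is $o(\sqrt h)$ in $L^2$. Dividing by $h$ and applying Lebesgue differentiation gives $|Z^i|\le C$ a.e. The same argument shows that the martingale integrand $Z^W$ of $W$ satisfies $|Z^W|\le C_M$.

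Thus $|\vartheta^i|\le C_0$, with $C_0$ independent of $M$. Fix $M=C_0+1$, which in turn fixes $\kappa_*$. Both truncations are now inactive, so

$$\theta=\vartheta+\kappa\nu,\qquad\vartheta=\iota\delta+Z. \tag{B.9}$$

Since $\frac12|\vartheta|^2-\frac12|\theta-\vartheta|^2=\theta\cdot\vartheta-\frac12|\theta|^2$, the generator in (B.4) equals $f+\theta\cdot Z-\kappa|\theta|^2\bar Y$. Hence

$$Y_s=\mathbb E^\theta_s\int_s^T(f-\kappa|\theta|^2\bar Y)\,dr=\bar Y_s .$$

*Step 4: rational pricing.* Start at $t=0$ with zero records. The function $u(0,\cdot,0)$ is bounded and continuous. By Brouwer's theorem there is $y$ with $y_i+u_i(0,y,0)=\log\pi_i$ for all $i$. By (B.4), (B.9) and the definitions of $b$ and $c$,

$$d(R^i+Y^i)=(\theta^i+\iota P)\cdot dB-\big(\tfrac12+\chi\kappa\big)|\theta^i|^2dt=d\ell^i+\iota P\cdot dB .$$

The last term is the same for all types. So $P=\mathsf m(R+Y)=\mathsf m(\ell)$, which is (2.2).

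*Step 5: global optimality.* Fix a type and let $\theta'\in\mathcal A$ have record $z'$. Write $\Delta\theta=\theta'-\theta$, $\Delta z=z'-z$, $\Delta g=g(\theta',\delta)-g(\theta,\delta)$ and $\Delta\psi=\psi(z')-\psi(z)$. Put

$$q=|\theta'|^2-|\theta|^2,\qquad\varrho=\min\{|\Delta z|,1\},\qquad\omega=(\tanh\Delta z_1,\tanh\Delta z_2).$$

Let $D\omega$ be the Jacobian of $\omega$ with respect to $\Delta z$. We apply (A.1), with payoffs divided by $k$, to $S=Y+\kappa W\cdot\omega$. Here $S_0=Y_0$ is the payoff of $\theta$, and

$$dW=\big(|\theta|^2\nabla\psi(z)+\kappa|\theta|^2W-Z^W\theta\big)dt+Z^WdB .$$

Using (B.9), the bracket on the right of (A.1) is

$$\begin{aligned}
\mathcal D={}&-\big(\tfrac12+\kappa(Y+\psi(z))\big)|\Delta\theta|^2+\kappa W\cdot\big(D\omega\,\Delta g-\partial_\theta g(\theta,\delta)\Delta\theta\big)\\
&+\kappa\big(|\theta|^2\nabla\psi(z)\cdot\omega-|\theta'|^2\Delta\psi\big)+\kappa\,\omega\cdot\big(Z^W\Delta\theta-\kappa qW\big).
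\end{aligned}$$

Replacing $\Delta\psi$ by $\Delta\psi\wedge1$ can only increase $\mathcal D$. Since $\psi\ge0$, we have $\Delta\psi\ge-C_M$. Taylor's formula for small $|\Delta z|$ and boundedness for large $|\Delta z|$ then give

$$|\Delta\psi\wedge1|+|\omega|+|D\omega-I|\le C_M\varrho,\qquad\big|\Delta\psi\wedge1-\nabla\psi(z)\cdot\omega\big|\le C_M\varrho^2 .$$

Moreover $|\Delta g-\partial_\theta g\,\Delta\theta|\le C|\Delta\theta|^2$ and $|q|\le2M|\Delta\theta|+|\Delta\theta|^2$. Therefore

$$\mathcal D\le-\tfrac12|\Delta\theta|^2+\kappa C_M\big(|\Delta\theta|^2+\varrho^2\big).$$

Let $I_t=\int_0^t|\Delta\theta|^2ds$. Then $|\Delta z_t|\le C_M(\sqrt{I_t}+I_t)$, so $\varrho_t^2\le C_MI_t$. Since $\Gamma'$ is a supermartingale,

$$\mathbb E\int_0^{T_m}\Gamma'_tI_t\,dt\le T\,\mathbb E\int_0^{T_m}\Gamma'_t|\Delta\theta_t|^2dt .$$

The right side of (A.1) is thus at most $-(\frac12-\kappa C_M)\,\mathbb E\int_0^{T_m}\Gamma'|\Delta\theta|^2dt\le0$. None of the constants depends on $\theta'$. Letting $m\to\infty$ gives $J_i(P;\theta')\le J_i(P;\theta)$. ∎

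## Appendix C. Proofs in Section 4

**Proof of Proposition 4.1.** The coefficients of (3.1) are smooth in $(y,\varphi,\nabla\varphi)$, with derivatives that are bounded when $\varphi$ and $\nabla\varphi$ are bounded. Repeated use of (F1) shows that $\varphi$ has bounded derivatives of every order.

Put $s=T-t$ and $\mathsf P_0(y)=\mathsf P(y,0)$. Expanding at $T$ with (3.1) gives, uniformly in $y$,

$$\varphi_i=\frac{s}{2k^2}|v_i-\mathsf P_0|^2+O(s^2),\qquad\nabla\varphi_i=-\frac s{k^2}(D\mathsf P_0)^\top(v_i-\mathsf P_0)+O(s^2).$$

We have $\widehat\theta=\sum_ip_i(a_i+\zeta_i)$, where $\sum_ip_i(v_i-\mathsf P)=0$ and $\mathsf P=\mathsf P_0+O(s)$. Hence $\sum_ip_i\zeta_i=O(s^2)$, and

$$\sum_ip_ia_i=\frac1k\sum_ip_i\big(e^{-2\kappa\varphi_i}-1\big)(v_i-\mathsf P)=-\frac{\kappa s}{k^3}\sum_ip_i|v_i-\mathsf P|^2(v_i-\mathsf P)+O(s^2).$$

This is the stated expansion.

At $p=(1-\epsilon,\epsilon,0,\dots,0)$ the last sum equals $\epsilon(1-\epsilon)(1-2\epsilon)|v_2-v_1|^2(v_2-v_1)$. By continuity, it is bounded away from zero on a nonempty open set of $y$, for all small $s$. The uniformly elliptic diffusion $R_t$ charges every nonempty open set when $t>0$. This remains true under the physical law on $\{\tau>t\}$, because each $\Gamma^{\theta^i}_t$ is positive. ∎

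**Proof of Proposition 4.2.** The argument is an entropic version of the transport duality in Back, Cocquemas, Ekren, and Lioui (2021), with Çetin's strategy as the benchmark.

The function minimized in the definition of $\mathcal V(k)$ is convex, invariant under adding a constant to all $y_j$, and coercive modulo constants. Fix a minimizer $y$, write $\Psi=\Psi_y$, and define

$$h_i(t,x)=\mathbb E^{\mathbb P}\big[e^{y_i+v_i\cdot B_T/k-\Psi(B_T)}\,\big|\,B_t=x\big],\qquad\theta^\circ_i=\nabla\log h_i .$$

The first-order conditions give $h_i(0,0)=1$. Also $\sum_i\pi_ih_i=1$, and each $\theta_i^\circ$ is bounded.

*Lower bound.* Let type $i$ deviate to $\theta^\circ_i(t,B_t)$, whose density process is $h_i(t,B_t)$. Dropping $e^{-\Lambda}$ and $\psi$ from (2.1) changes his payoff by at most $C\kappa$. Since $\sum_i\pi_ih_i\theta_i^\circ=0$, the price disappears from the average payoff. What remains is

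$$\sum_i\pi_i\,\mathbb E^{\mathbb P}\big[h_i(T,B_T)\big(v_i\cdot B_T-k\log h_i(T,B_T)\big)\big]=\mathcal V(k).$$

Optimality of the equilibrium strategies gives the lower bound.

*Upper bound.* Under the physical law, $B^\theta=B-\int\theta\,dt$ is a Brownian motion independent of $V$ and of the exponential variable defining $\tau$. Put

$$\xi_t=(\theta_t-\widehat\theta_t)\mathbf 1_{\{t<\tau\}},\qquad\widehat B_t=B^\theta_t+\int_0^t\xi_s\,ds .$$

On $\{t<\tau\}$, $\widehat B_t$ equals the $\mathcal F_t$-measurable variable $B_t-\int_0^t\widehat\theta\,ds$. So $\mathbb E[\xi_t\cdot\phi(\widehat B_t)]=0$ for every bounded measurable $\phi$. Itô's formula for the heat extension of the Lipschitz function $\Psi$ then gives $\mathbb E\Psi(\widehat B_T)=\mathbb E^{\mathbb P}\Psi(B_T)$.

Write $h_V$ and $\theta^\circ_V$ for the functions of the realized type. Computing $k\,\mathbb E\log h_V(T,\widehat B_T)$ directly and by Itô's formula yields

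$$\mathbb E[V\cdot\widehat B_T]-\mathcal V(k)=\frac k2\,\mathbb E\int_0^T\big(|\xi_t|^2-|\xi_t-\theta^\circ_V(t,\widehat B_t)|^2\big)dt .$$

Rational pricing with $\chi=1$ gives $\mathbb EG_{\tau\wedge T}=\mathbb E\int_0^TV\cdot\xi_t\,dt=\mathbb E[V\cdot\widehat B_T]$. The expected penalty is at least $\frac k2\mathbb E\int_0^{\tau\wedge T}|\theta|^2dt$, which is at least $\frac k2\mathbb E\int_0^T|\xi|^2dt$. Hence

$$\sum_i\pi_iJ_i(P;\theta^i)\le\mathcal V(k)-\frac k2\,\mathbb E\int_0^T|\xi_t-\theta^\circ_V(t,\widehat B_t)|^2dt .$$

Suppose the last expectation vanishes. Choose $\mathbf n\in\mathbb R^d$ such that $\mathbf n\cdot v$ has a unique maximizer $v_i$ and a unique minimizer $v_j$ among the $n$ values. The vector $k\nabla\Psi$ is a convex combination of all the values with positive weights. So $\mathbf n\cdot\theta^\circ_i>0>\mathbf n\cdot\theta^\circ_j$ everywhere.

For these two types $\xi\ne0$ a.e., so $\tau\ge T$ a.s., and therefore $\theta^i=\theta^j=0$. Then $\xi=-\widehat\theta$ for both types, and $B$ has the Wiener law under both. Thus $\mathbf n\cdot\widehat\theta$ is both negative and positive a.e., a contradiction. ∎

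## References

Back, K. (1992). Insider trading in continuous time. *Review of Financial Studies* 5, 387–409.

Back, K. (1993). Asymmetric information and options. *Review of Financial Studies* 6, 435–472.

Back, K., Cocquemas, F., Ekren, I., and Lioui, A. (2021). Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518.

Bensoussan, A., and Frehse, J. (2002). Smooth solutions of systems of quasilinear parabolic equations. *ESAIM: Control, Optimisation and Calculus of Variations* 8, 169–193.

Carré, S., Collin-Dufresne, P., and Gabriel, F. (2022). Insider trading with penalties. *Journal of Economic Theory* 203, 105461.

Çetin, U. (2023). Insider trading with penalties, entropy and quadratic BSDEs. arXiv:2311.12743.

Delarue, F. (2003). Estimates of the solutions of a system of quasi-linear PDEs. A probabilistic scheme. *Séminaire de Probabilités XXXVII*, 290–332.

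Deng, S., He, X., Luo, Z., and Nie, T. (2027). Continuous-time informed trading with a back-runner: transaction costs restore Nash. arXiv:2612.50130.

Jackson, J. (2024). On quasilinear parabolic systems and FBSDEs of quadratic growth. *Annals of Applied Probability* 34.

Kacperczyk, M., and Pagnotta, E. (2024). Legal risk and insider trading. *Journal of Finance* 79, 305–355.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579, Springer.

Keller, C., and Tseng, M. C. (2026). An infinite-dimensional insider trading game. arXiv:2602.21125.

Krylov, N. V., and Safonov, M. V. (1979). An estimate for the probability of a diffusion process hitting a set of positive measure. *Doklady Akademii Nauk SSSR* 245, 18–20.

Krylov, N. V., and Safonov, M. V. (1980). A certain property of solutions of parabolic equations with measurable coefficients. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 44, 161–175.

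Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* 53, 1315–1335.

Ladyzhenskaya, O. A., Solonnikov, V. A., and Ural'ceva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.

Ma, J., Protter, P., and Yong, J. (1994). Solving forward-backward stochastic differential equations explicitly: a four step scheme. *Probability Theory and Related Fields* 98, 339–359.

Ma, J., Xia, W., and Zhang, J. (2025). Wealth or stealth? The camouflage effect in insider trading. arXiv:2512.06309.

Pardoux, E., and Tang, S. (1999). Forward-backward stochastic differential equations and quasilinear parabolic PDEs. *Probability Theory and Related Fields* 114, 123–150.

Qiao, B., and Xia, W. (2026). Insider and stealth trading with dynamic legal risk. arXiv:2605.27684.

Qiao, B., and Zhang, J. (2025). A new approach for the continuous time Kyle-Back strategic insider equilibrium problem. arXiv:2506.12281.

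Xing, H., and Žitković, G. (2018). A class of globally solvable Markovian quadratic BSDE systems and applications. *Annals of Probability* 46, 491–550.

Zhang, J. (2017). *Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory*. Springer.
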